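\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Infinitely divisible approximation of weighted sums]
{Kolmogorov's uniform limit problem for weighted sums and the least common denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a sum $\sum_{k=1}^n a_kX_k$ with independent identically distributed $X_k$ and $\sum a_k^2=1$. We prove that its law lies within $c\max|a_k|$ of an infinitely divisible law in the uniform metric. The constant $c$ is absolute and the distribution of the $X_k$ is arbitrary. If the weights are $O(n^{-1/2})$ and their least common denominator, taken with a threshold of order $\sqrt n$, is at least $D$, then the distance is $O(1/n+1/D)$. Both bounds have the exact order in the worst case, the second throughout the range $\sqrt n\le D\le n$. The first follows from an inequality for non-identically distributed summands, none of which dominates at any scale.
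\end{abstract}

\keywords{infinitely divisible approximation, concentration functions, the Littlewood--Offord problem, least common denominator}
\subjclass{Primary 60F05; secondary 60E07, 60E15, 60G50}
\maketitle

\section{Introduction}

Take independent copies $X_1,\dots,X_n$ of a real random variable $X$ with law $F=\cL(X)$. For $a\in\R^n$, write $F_a$ for the law of $\sum a_kX_k$. The Littlewood--Offord problem asks how the concentration function
$$Q(F_a,\lambda)=\sup_xF_a\{[x,x+\lambda]\}$$
depends on the arithmetic of the weights. We show that the same arithmetic controls how well the whole distribution $F_a$ can be approximated by infinitely divisible laws.

We write $\|a\|$ and $\|a\|_\infty$ for the Euclidean and maximum norms, $\widehat F$ for the characteristic function of $F$, and $\widetilde X$ for the difference of two independent copies of $X$. Put
$$M(\tau)=\E\min\{\widetilde X^2/\tau^2,1\},\qquad\tau>0.$$
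This function is non-increasing, while $\tau^2M(\tau)$ is non-decreasing. The letters $c,C$ denote positive constants whose values may change. The notation $A\ll B$ means $A\le CB$, and $A\asymp B$ means $A\ll B\ll A$. Constants are absolute unless stated otherwise.

Our starting point is the following refinement by Eliseeva, G\"otze and Zaitsev \cite{EGZ} of an inequality of Vershynin \cite{V}.

\begin{proposition}\label{pEGZ}
Let $f_L(t)=t/6$ for $t<eL$ and $f_L(t)=L\sqrt{\log(t/L)}$ for $t\ge eL$. If $\|a\|=1$, $\dist(ta,\Z^n)\ge f_L(t)$ for $0<t\le D$, and $L^2M(\tau)\ge1$, then
$$Q(F_a,\tau/D)\ll\frac1{D\sqrt{M(\tau)}}.$$
\end{proposition}

The largest $D$ in a condition of this type is called a least common denominator of $a$. The bound needs no moments of $X$. As is recalled in \cite{EGZ}, the link between concentration and arithmetic structure goes back to Arak. He used it to solve the following problem of Kolmogorov \cite{Kol}. Let $\rho$ be the uniform distance between distribution functions, let $\mathfrak D$ be the class of infinitely divisible laws, and set
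$$\varphi(a)=\sup_F\rho(F_a,\mathfrak D),$$
where $F$ runs over all distributions on $\R$. Kolmogorov's problem is to find the order of $\varphi(a)$ for equal weights.

\begin{proposition}[Arak \cite{A}, see also \cite{AZ}]\label{pA}
If $a_1=\dots=a_n\ne0$, then $\varphi(a)\asymp n^{-2/3}$.
\end{proposition}

For unequal weights, the closest results restrict the distribution. Klartag and Sodin \cite{KS} obtained the rate $\E X^4/n$ in the normal approximation, for standardized $X$ and for typical or suitable Diophantine weights. Compound Poisson approximation of weighted sums under structural or moment conditions is studied in \cite{CE,CV}; see also the survey \cite{CN}. For arbitrary independent summands, the theorem of Zaitsev and Arak \cite{ZA} concerns the L\'evy distance. It gives a small bound for $\rho$ when every summand has an atom of mass close to one.

To state our main result, fix $0<\kappa<1$. Let $\mathcal S_n(\kappa,D)$ be the set of unit vectors $a\in\R^n$ such that
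\begin{equation}\label{lcd}
\|a\|_\infty\le\frac1{\kappa\sqrt n},\qquad
\dist(ta,\Z^n)\ge\kappa\min\{t,\sqrt n\}\quad\text{for }0<t\le D.
\end{equation}
The second condition bounds from below the least common denominator in the form of Rudelson and Vershynin \cite{RV}.

\begin{theorem}\label{t1}
If $a\in\mathcal S_n(\kappa,D)$, then
$$\varphi(a)\le C(\kappa)\Big(\frac1n+\frac1D\Big).$$
\end{theorem}

The same proof gives a bound of Berry--Esseen type that requires no arithmetic condition, no moments and no common distribution.

\begin{theorem}\label{t2}
Let $Y_1,\dots,Y_n$ be independent, and let $M_k(\tau)=\E\min\{\widetilde Y_k^2/\tau^2,1\}$. Suppose that, for some $\delta>0$,
\begin{equation}\label{neg}
\max_kM_k(\tau)\le\delta^2\Big(1+\sum_{k=1}^nM_k(\tau)\Big)\quad\text{for all }\tau>0.
\end{equation}
Then $\rho(\cL(Y_1+\dots+Y_n),\mathfrak D)\ll\delta$.
\end{theorem}

\begin{corollary}\label{c1}
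For every unit vector $a$, we have $\varphi(a)\ll\|a\|_\infty$.
\end{corollary}

Indeed, for $Y_k=a_kX_k$ the monotonicity of $\tau^2M(\tau)$ gives $M_k(\tau)\ge a_k^2\|a\|_\infty^{-2}\max_lM_l(\tau)$. So \eqref{neg} holds with $\delta=\|a\|_\infty$.

The matching lower bounds are as follows.

\begin{theorem}\label{t3}
\textup{(i)} For every unit vector $a$, we have $\varphi(a)\gg\sum a_k^4\ge1/n$.

\textup{(ii)} If $a=v/\|v\|$, where $v_1,\dots,v_{n-1}\in4\Z$ and $v_n=1$, then $\varphi(a)\gg1/\|v\|$.

\textup{(iii)} There are absolute constants $\kappa_0,n_0>0$ such that, for $n\ge n_0$ and $\sqrt n\le D\le n$, the set $\mathcal S_n(\kappa_0,D)$ contains a vector as in \textup{(ii)} with $\|v\|\asymp D$.
\end{theorem}

\begin{corollary}\label{c2}
Let $\kappa\le\kappa_0$ and $n\ge n_0$. With constants depending only on $\kappa$,
$$\sup_{a\in\mathcal S_n(\kappa,D)}\varphi(a)\asymp\frac1D\qquad\text{for }\sqrt n\le D\le n,$$
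and $\varphi(a)\asymp1/n$ for every $a\in\mathcal S_n(\kappa,n)$.
\end{corollary}

Thus equal weights are neither the best nor the worst case. Changing one weight, from $(4,\dots,4,4)$ to $(4,\dots,4,1)$, changes the exact order of $\varphi$ from $n^{-2/3}$ to $n^{-1/2}$. This example also shows that Theorem \ref{t2} and Corollary \ref{c1} are sharp up to the constant. For $D<n$, Corollary \ref{c2} is a statement about the worst vector of the class. Proposition \ref{pA} shows that individual vectors can do better.

The lower bounds are elementary, and we prove them here.

\begin{proof}[Proof of Theorem \ref{t3}]
Let $X=\pm1$ with equal probabilities, so that $f(t)=\widehat F_a(t)=\prod\cos a_kt$. Take $G\in\mathfrak D$ and put $\varepsilon=\rho(F_a,G)$. The L\'evy--Khinchin formula and the inequality $1-\cos2x\le4(1-\cos x)$ give
\begin{equation}\label{four}
|\widehat G(2t)|\ge|\widehat G(t)|^4.
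\end{equation}
Integration by parts on $[-R,R]$ and Chebyshev's inequality give $|\widehat G(t)-f(t)|\ll\varepsilon(1+R|t|)+R^{-2}$. Hence
\begin{equation}\label{cf}
|\widehat G(t)-f(t)|\ll\big(\varepsilon(1+|t|)\big)^{2/3}.
\end{equation}

(i) We may assume that $\varepsilon$ is small. On $[0,1]$ we have $f\ge e^{-1}$. By \eqref{cf}, on this interval
$$h:=\log|\widehat G|-\log f=\operatorname{Re}\,(\widehat G-f)/f+O(\varepsilon).$$
Since $\cos2x/\cos^4x=1-\tan^4x$, inequality \eqref{four} yields $h(2t)-4h(t)\ge t^4\sum a_k^4$ for $0\le t\le1/2$. Fix a smooth nonzero $\theta\ge0$ supported in $[1/4,1/2]$, and put $\phi(t)=\frac12\theta(t/2)-4\theta(t)$. Then $\int\phi h\gg\sum a_k^4$. On the other hand,
$$\int\frac{\phi}{f}\,(\widehat G-f)\,dt=\int\Psi\,d(G-F_a),\qquad
\Psi(x)=\int e^{itx}\frac{\phi(t)}{f(t)}\,dt.$$
As $|f'|,|f''|\le1$, we have $|\Psi'(x)|\ll(1+x^2)^{-1}$. Integration by parts now gives $\int\phi h\ll\varepsilon$.

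(ii) For $t=\pi\|v\|/4$ we have $|f(t)|=2^{-1/2}$ and $f(2t)=0$. By \eqref{four}, $|\widehat G-f|\ge1/10$ at one of these two points. Apply \eqref{cf}.

(iii) Put $L=\lceil8D/\sqrt n\rceil$, and let $v_1,\dots,v_{n-1}$ run cyclically through $4,8,\dots,4L$. For large $n$ there are at least $n/(4L)$ complete cycles, and $L\sqrt n\le\|v\|\le4L\sqrt n$. We have
$$\sum_{j=1}^L\dist(jx,\Z)^2\gg L\min\{L^2x^2,1\},\qquad0\le x\le1/2.$$
For $x\le1/(2L)$ this is immediate. For larger $x$ it follows from $|\sum_{j\le L}\cos2\pi jx|\le1/\sin\pi x\le L/\sqrt2$. Consequently $\dist(ta,\Z^n)\gg\min\{t,\sqrt n\}$ for $t\le\|v\|/8$. Also $\|v\|/8\ge D$ and $\|a\|_\infty\le4/\sqrt n$.
\end{proof}

We close the introduction with the plan of the upper bounds. At any single scale the sum has a good infinitely divisible approximation, but it contains a drift that depends on the scale. To obtain one law for all scales, we replace the drift by a sum of jumps that are sampled at random and then held fixed. Such a shift respects any lattice structure of the summands, so this structure never has to be identified. The error is controlled by a smoothness estimate (Lemma \ref{smooth}), which deteriorates only where the concentration function is small enough to compensate.

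Several ingredients are borrowed. Lemma \ref{conc} follows the use of Esseen's method \cite{Es} in \cite{EGZ}, together with the separation argument of \cite{FS,RV}. Centered accompanying laws are classical \cite{LC}. The importance of shifts compatible with the lattice is known from the work on Proposition \ref{pA}; see \cite{AZ}. Lemma \ref{smooth} uses the old device, associated with Doeblin and Prokhorov, of splitting off a smooth component. Lemma \ref{mult}(ii) is in the spirit of the inequalities of Kesten \cite{Ke} and of G\"otze and Zaitsev \cite{GZ}.

\section{Proofs}

We need Esseen's inequality and its converse (see \cite[Chapter II]{AZ} and \cite{EGZ}):
\begin{equation}\label{ess}
Q(P,\tau)\ll\tau\int_0^{1/\tau}|\widehat P(t)|\,dt,\qquad\text{with }\asymp\text{ if }\widehat P\ge0.
\end{equation}
Products of measures are convolutions. A law $V$ \emph{divides} a law $P$ if $P=VV'$ for some law $V'$. A \emph{dyadic} number is an integer power of $2$.

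Theorems \ref{t1} and \ref{t2} are proved together. Changing each summand by $\varepsilon$ in the metric $\rho$ changes the sum by at most $n\varepsilon$, and each $M_k(\tau)$ by $O(\varepsilon)$ uniformly in $\tau$. After doubling $\delta$ in Theorem \ref{t2}, we may therefore assume that the summands take finitely many values. We may also assume that they have median $0$.

\emph{Case A} (Theorem \ref{t2}). Put $b_k=1$, $N=2$ and $d(t)=(1-\cos t)^{1/2}$.

\emph{Case B} (Theorem \ref{t1}). Here constants may depend on $\kappa$. Multiply $a$ by $\kappa\sqrt n$ and delete its zero coordinates. At least $\kappa^2n$ coordinates remain, and we keep the notation $a,n$. Put
$$Y_k=a_kX_k,\quad b_k=1/|a_k|\ge1,\quad\delta=n^{-1/2},\quad N=\min\{D/\sqrt n,n\},$$
and $d(t)=\big(n^{-1}\sum(1-\cos a_kt)\big)^{1/2}$. We may assume that $N$ exceeds a large constant $N_0(\kappa)$. Otherwise the theorem follows from Corollary \ref{c1}, that is, from Case A.

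In both cases $d$ is even and subadditive, $d(t)\le|t|$, and
\begin{equation}\label{d}
d(t)\gg\min\{|t|,1\}\quad\text{for }|t|\le2N.
\end{equation}
In Case B this follows from \eqref{lcd} and $1-\cos2\pi x\ge8\dist(x,\Z)^2$. Let $F_k=\cL(Y_k)$ and $\cF=F_1\cdots F_n$. We must prove that
\begin{equation}\label{goal}
\rho(\cF,\mathfrak D)\ll\zeta:=\delta^2+\delta/N.
\end{equation}
We may assume that $\delta$ is sufficiently small.

With $\Xi=\sum\cL(b_k\widetilde Y_k)$, define
$$m(\tau)=\int\min\{z^2/\tau^2,1\}\,\Xi\{dz\},\qquad p(\tau)=\delta^2(1+m(\tau)),$$
$$\psi(t)=\sum_k\big(1-|\widehat F_k(t)|^2\big)=\int d(tz)^2\,\Xi\{dz\},\qquad
q_\sigma(\tau)=\tau\int_0^{1/\tau}e^{-\sigma\psi(t)}\,dt.$$
Then $M_k(\tau/b_k)\le p(\tau)$. The function $p$ is non-increasing, and $\tau^2p(\tau)$ is non-decreasing. We write $m^r,\psi^r,q^r_\sigma$ when $\Xi$ is restricted to $[-r,r]$. Note that $m^r(\tau)\ge m(\tau)-m(r)$.

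Let $\langle h\rangle_l$ be the supremum of the means of $h$ over intervals of length $l$. Since $e^{-\sigma\psi}$ is a positive characteristic function,
\begin{equation}\label{qmon}
q_\sigma(\tau')\ll(1+\tau'/\tau)\,q_\sigma(\tau),\qquad
\langle e^{-\sigma\psi}\rangle_{1/\tau}\ll q_\sigma(\tau).
\end{equation}
The first bound follows from \eqref{ess}. The second holds because, by Parseval's identity, $\int(1-\tau|t-t_0|)_+e^{-\sigma\psi(t)}dt$ is largest at $t_0=0$. Also, by \eqref{d},
\begin{equation}\label{point}
\psi(t)\gg m^{N\tau}(\tau)\quad\text{for }1/(4\tau)\le t\le1/\tau.
\end{equation}

\begin{lemma}\label{conc}
For $\sigma,\tau>0$ and $1\le T\le N$,
$$q_\sigma(\tau/T)\ll e^{-c\sigma m(\tau)}+\frac1{T\sqrt{\sigma m(\tau)}}.$$
The same holds for $q_\sigma^r$ and $m^r$.
\end{lemma}

\begin{proof}
By scaling, let $\tau=1$, and put $m=m(1)$. Apply Jensen's inequality with the probability measure $m^{-1}\min\{z^2,1\}\,\Xi\{dz\}$. It suffices to bound, for each $z\ne0$, the mean over $[0,T]$ of
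$$h_z(t)=\exp\big(-\sigma m\,d(tz)^2/\min\{z^2,1\}\big).$$
If $|z|\le1$, then $h_z(t)\le\exp(-c\sigma m\min\{t^2,1\})$ by \eqref{d}, which is enough. If $|z|>1$, cover $[0,T]$ by at most $2|z|$ intervals of length $T/|z|$. On one of them, let $t_0$ minimize $d(tz)$. There
$$2d(tz)\ge d((t-t_0)z)\gg\min\{|(t-t_0)z|,1\},$$
so the mean of $h_z$ over this interval obeys the required bound. The proof for the restricted measure is identical.
\end{proof}

\emph{Operator notation.} Let $B_\tau$ be the space of bounded continuous functions whose Fourier transform is supported in $[-1/\tau,1/\tau]$. A finite signed measure $W$ acts on $B_\tau$ by $Wg(x)=\int g(x+y)\,W\{dy\}$. Let $\|\cdot\|_\tau$ be the operator norm for the supremum norm on $B_\tau$. It is submultiplicative, and probability measures have norm $1$. By Bernstein's inequality, differentiation $\partial$ has norm at most $1/\tau$. All these operators commute.

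Let $E_y=e^{y\partial}$ be the unit mass at $y$. Put $E=E_0$, $\Delta_y=E_y-E$ and $[W]=\int\Delta_y\,W\{dy\}$. If $W\ge0$, then $\exp(b\partial+[W])$ is an infinitely divisible law with L\'evy measure $W$; an atom of $W$ at $0$ is harmless. We have $\|\Delta_y\|_\tau\le\min\{2,|y|/\tau\}$ and
\begin{equation}\label{taylor}
\Delta_y-y\partial=y^2\partial^2\int_0^1(1-x)E_{xy}\,dx,\qquad
\Delta_y+\Delta_{-y}=-\Delta_y\Delta_{-y}.
\end{equation}
For a probability measure $W$,
\begin{equation}\label{acc}
e^{[W]}-W=[W]^2\int_0^1(1-x)\,e^{x[W]}\,dx.
\end{equation}
Finally, the power series of $z/(e^z-1)$ converges for $|z|<2\pi$. Therefore, for any law $V$,
\begin{equation}\label{der}
|y|\,\|\partial V\|_\tau\ll\|\Delta_yV\|_\tau\quad\text{if }|y|\le2\tau.
\end{equation}

\emph{One summand.} For the moment we drop the index $k$ and write $Y,F,M$. By the symmetrization inequality, $\E\min\{Y^2/\lambda^2,1\}\le2M(\lambda)$. Fix a small constant $c_0$, and put
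$$\lambda_0=\inf\{\lambda>0:M(\lambda)\le c_0\},\qquad u_0=\mathbf P\{|Y|>\lambda_0\}\le2c_0.$$
Write $Y=x(U)$, where $U$ is uniform on $(0,1)$ and $x$ is a step function with $|x|$ non-increasing. For $0\le u\le u_0$, let $X_u$ have the law $F_u$ of $Y$ conditioned on $U>u$. Put
$$v=v(u)=\operatorname{Var}X_u,\qquad Z_u=x(u)-X_u,\qquad z_l=\E Z_u^l.$$
For $u<u_0$ and $x=x(u)$ we have $|X_u|\le|x|$ and $\E X_u^2\le3x^2M(|x|)\le3c_0x^2$. Hence $z_l=x^l(1+O(\sqrt{c_0}))$ for $l\le3$, and
\begin{equation}\label{Z}
|Z_u|\le2|x|,\qquad\mathbf P\{|Z_u|\ge|x|/2\}\ge1/2.
\end{equation}
For small $c_0$ the numbers
$$\beta=6vz_1/z_3,\qquad\beta'=\beta/2-v/z_2$$
satisfy $0\le\beta,\beta'\ll v/x^2\ll M(|x|)\le c_0$. For $\lambda\ge0$ define
$$A_u^\lambda=\E\Big(\Delta_{Z_u}+\beta'(\Delta_{Z_u}+\Delta_{-Z_u})+\mathbf 1_{\{|x(u)|\le\lambda\}}\,\beta\,(Z_u\partial-\Delta_{Z_u})\Big),$$
$$\nu^*=\cL(X_{u_0}-\E X_{u_0}),\qquad A^*=(\E X_{u_0})\,\partial+[\nu^*],$$
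$$A^\lambda=A^*+\int_0^{u_0}A_u^\lambda\,\frac{du}{1-u},\qquad
\nu=\int_0^{u_0}\cL(Z_u)\,\frac{du}{1-u}.$$
The law $\exp A^\lambda$ is infinitely divisible, with L\'evy measure at least $\nu^*+\nu/2$.

By considering the smaller of two independent copies of $U$, we get
$$\cL(\widetilde Y)=\int_0^{u_0}\big(\cL(Z_u)+\cL(-Z_u)\big)(1-u)\,du+(1-u_0)^2\cL(\widetilde X_{u_0}).$$
Thus $\nu\le2\cL(\widetilde Y)$. Clearly also $\cL(\widetilde X_u)\le2\cL(\widetilde Y)$. Next,
$$1-|\widehat F_{u_0}(t)|^2\le2\int(1-\cos ty)\,\nu^*\{dy\}\le t^2v(u_0),$$
and the two outer expressions are comparable when $|t|\lambda_0\le1$. Consequently
\begin{equation}\label{comp}
\int(1-\cos ty)\,(\nu+\nu^*)\{dy\}\gg1-|\widehat F(t)|^2,\qquad\text{with }\asymp\text{ if }|t|\lambda_0\le1.
\end{equation}

\begin{lemma}\label{one}
Let $0<\lambda\le\tau$ and $M(\lambda)\le c_0$. For any laws $V,V'$,
$$\|(F-\exp A^\lambda)VV'\|_\tau\ll M(\lambda)\,\E\,\omega(\widetilde Y),\qquad
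\omega(y)=\|\Delta_yV\|_\tau\|\Delta_yV'\|_\tau.$$
\end{lemma}

\begin{proof}
We have $dF_u/du=(F_u-E_{x(u)})/(1-u)$. Differentiating $F_u\exp\big(\int_0^uA_w^\lambda\,dw/(1-w)\big)$ in $u$, we bound the norm in question by
\begin{equation}\label{duh}
\|(F_{u_0}-e^{A^*})VV'\|_\tau+\int_0^{u_0}\|R_uVV'\|_\tau\,\frac{du}{1-u},
\end{equation}
where
$$R_u=E_x-F_u-F_uA_u^\lambda=E_x\big(E-\cL(\widetilde X_u)\big)-F_u\big(A_u^\lambda-\E\Delta_{Z_u}\big).$$

If $|x|>\lambda$, the second identity in \eqref{taylor} gives
$$\|R_uVV'\|_\tau\ll\E\,\omega(\widetilde X_u)+M(\lambda)\,\E\,\omega(Z_u).$$
These $u$ form a set of measure at most $2M(\lambda)$. Since $\nu$ and $\cL(\widetilde X_u)$ are at most $2\cL(\widetilde Y)$, their contribution is as required.

Let $|x|\le\lambda$. By the first identity in \eqref{taylor}, $R_u=\partial^2W$ for a signed measure $W$ on $[-3|x|,3|x|]$ with total variation $\ll v$. The mass of $W$ is $-v-(\beta'-\beta/2)z_2=0$. Its first moment is $-vx+v\E X_u+\beta z_3/6=0$. Hence $\|W\|_\tau\ll vx^2/\tau^2$, and \eqref{der} gives
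$$\|R_uVV'\|_\tau\ll\frac{x^2}{\tau^2}\,v\,\|\partial V\|_\tau\|\partial V'\|_\tau\ll\frac{x^2}{\lambda^2}\,\E\,\omega(\widetilde X_u).$$
The integral of $x^2/\lambda^2$ over these $u$ is at most $2M(\lambda)$.

By \eqref{acc} and \eqref{taylor}, the first term in \eqref{duh} is $\ll v(u_0)^2\tau^{-2}\|\partial V\|_\tau\|\partial V'\|_\tau$. Here $v(u_0)\ll\lambda^2M(\lambda)$ and $|X_{u_0}|\le\lambda$, so \eqref{der} applies again.
\end{proof}

\emph{The approximating law.} Carry out this construction for every $Y_k$. In Case B, carry it out for $X$ and dilate by $a_k$. For dyadic $s$, define
$$\Pi_s=\sum_k\int\cL(Z_{k,u})\,\frac{du}{1-u},\qquad
\Lambda_s=\sum_k\int\beta_k(u)\,\cL(Z_{k,u})\,\frac{du}{1-u},$$
where both integrals are over those $u<u_{0,k}$ with $s/2<b_k|x_k(u)|\le s$. Let $\pi_s$ and $\ell_s$ be the masses of these measures. Sums over $s$ run over the finitely many $s$ with $\pi_s>0$. Put $\Pi=\sum\Pi_s=\sum\nu_k$ and $\Pi^*=\sum\nu_k^*$. The measure $\Pi_s$ is supported in $[-2s,2s]$, and
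\begin{equation}\label{blocks}
\Lambda_s\le C\min\{p(s),c_0\}\,\Pi_s,\qquad\sum_s\pi_s\min\{1,s^2/\tau^2\}\ll m(\tau).
\end{equation}
By \eqref{d} and \eqref{Z},
\begin{equation}\label{psis}
\psi_s(t):=\int(1-\cos ty)\,\Pi_s\{dy\}\gg\pi_s\min\{1,t^2s^2\}\quad\text{for }|t|\le N/s.
\end{equation}
In particular, $\int y^2\,\Pi_s\{dy\}\gg s^2\pi_s$.

There is a function $w_s$ with $|w_s|\ll1$ on $[-2s,2s]$ such that
\begin{equation}\label{w}
\int yw_s\,d\Pi_s=s\pi_s,\quad\text{and, in Case B,}\quad\int y^2w_s\,d\Pi_s=\int y^3w_s\,d\Pi_s=0.
\end{equation}
In Case A, take a multiple of $y/s$. In Case B we claim that, if $N_0$ is large enough,
$$n^{-1}\sum_k(e_1a_k+e_2a_k^2+e_3a_k^3)^2\gg e_1^2+e_2^2+e_3^2\qquad\text{for all }e\in\R^3.$$
Otherwise, empirical distributions of weights with $N\to\infty$ would have a weak limit $\mu$ supported on at most three points. By \eqref{d}, $\int(1-\cos ty)\,\mu\{dy\}\ge c$ for all $t\ge1$. This contradicts Dirichlet's theorem on simultaneous approximation. The claim and \eqref{Z} show that the Gram matrix of $y/s$, $(y/s)^2$, $(y/s)^3$ under $\Pi_s/\pi_s$ has a bounded inverse. So a combination of these functions satisfies \eqref{w}.

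Put $W_s=\Lambda_s/\ell_s$ (or $W_s=E$ if $\ell_s=0$) and $n_s=\lfloor\ell_s\rfloor$. Take independent random variables $\gamma_s$ with laws $W_s^{n_s}$, and set
$$\xi_s=\int y\,d\Lambda_s-\gamma_s,\qquad\Theta_s\{dy\}=\frac{\xi_s}{s\pi_s}\,w_s(y)\,\Pi_s\{dy\}.$$
Then $\int y\,d\Theta_s=\xi_s$ and
\begin{equation}\label{xi}
|\xi_s|\le4s\ell_s,\qquad|\E\xi_s|\le2s\min\{1,\ell_s\},\qquad\operatorname{Var}\xi_s\le4s^2n_s.
\end{equation}
Let $\cA_0=\sum_kA_k^0$. Our approximation is the random law
$$G=e^{\cA},\qquad\cA=\cA_0+\sum_s\big(\gamma_s\partial-[\Lambda_s]+[\Theta_s]\big).$$
At a dyadic scale $\tau$ we compare it with $e^{\cA_\tau}$, where
$$\cA_\tau=\sum_kA_k^{\tau/b_k}=\cA_0+\sum_{s\le\tau}\int(y\partial-\Delta_y)\,\Lambda_s\{dy\}.$$
The constants so far do not depend on $c_0$. By \eqref{blocks} and \eqref{xi}, we can fix $c_0$ so that $\Lambda_s+|\Theta_s|\le\Pi_s/2$ for every outcome. Then $G$ is infinitely divisible, with L\'evy measure at least $(\Pi+\Pi^*)/2$. Every such law is divisible by $H^3$, where
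$$H=H_1\cdots H_n,\qquad H_k=\exp\big([\nu_k+\nu_k^*]/6\big).$$

Let $J$ be a random set that contains each index independently with probability $1/6$. Let $P=(P_k)$ be either of the families $(F_k)$ and $(H_k)$. Put $P_J=\prod_{k\in J}P_k$ and $\psi_P=\sum(1-|\widehat P_k|^2)$. We have $\psi_H(t)\asymp\int(1-\cos ty)\,d(\Pi+\Pi^*)$, so \eqref{comp} gives
\begin{equation}\label{psiP}
\psi_P\gg\psi\ \text{ on }\R,\qquad\psi_P\ll\psi\ \text{ on }[0,1/\tau]\ \text{ if }p(\tau)\le c_0.
\end{equation}
Fix a constant $\sigma_0\in(0,1]$ such that
\begin{equation}\label{sig}
\E|\widehat P_J|\le e^{-\psi_P/12}\le e^{-\sigma_0\psi},
\end{equation}
and write $q=q_{\sigma_0}$. Call a finite measure $\Omega\ge0$ \emph{admissible} for $P$ if $\int(1-\cos ty)\,\Omega\{dy\}\le\psi_P(t)$ for all $t$. Define
$$I(\tau)=\sup_{P,\Omega}\E\int\|\Delta_yP_J\|_\tau^2\,\Omega\{dy\},\qquad
\chi(\tau)=\sum_{s>\tau}p(s)\min\{1,\pi_s\},$$
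$$\cN(g)=\E\|F_Jg\|_\infty+\E\|H_Jg\|_\infty.$$
The supremum is over both families and all admissible measures. For every outcome, $\|(\cF-G)g\|_\infty\le\cN(g)$ and $\|Hg\|_\infty\le\cN(g)$.

\begin{lemma}\label{scale}
Let $\tau$ be dyadic, $p(\tau)\le c_0$ and $g\in B_\tau$. With $p,m,I,\chi$ evaluated at $\tau$,
\begin{align}
\E\|(\cF-G)g\|_\infty&\ll\cN(g)\big(pI+\sqrt{(p+\chi)I}\,\big),\label{fine}\\
\E\|(\cF-G)g\|_\infty&\ll\cN(g)\,\zeta\,(1+m)^2.\label{crude}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1.} Put $G_k=\exp A_k^{\tau/b_k}$, which is divisible by $H_k$. Take independent marks $T_k$ uniform on $(0,1)$, and let $J_i=\{k:i-1<6T_k\le i\}$. In the identity
$$\cF-e^{\cA_\tau}=\sum_k(F_k-G_k)\prod_{T_l<T_k}G_l\prod_{T_l>T_k}F_l,$$
the product is divisible by $F_{J_4}F_{J_5}F_{J_6}$ if $T_k\le1/2$, and by $H_{J_1}H_{J_2}H_{J_3}$ otherwise. Let $\Gamma=\sum\cL(\widetilde Y_k)$. By Lemma \ref{one}, the terms of the first kind, applied to $g$, contribute at most
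$$Cp\,\|F_{J_6}g\|_\infty\int\big(\|\Delta_yF_{J_4}\|_\tau^2+\|\Delta_yF_{J_5}\|_\tau^2\big)\,\Gamma\{dy\}.$$
The factor $\|F_{J_6}g\|_\infty$ decreases as $J_6$ grows. The conditional expectation of the integral given $J_6$ increases, because $J_4,J_5$ are sampled from the complement of $J_6$. By Harris's inequality \cite{H}, an increasing and a decreasing function of independent indicators are non-positively correlated. The terms of the second kind are treated in the same way. Since $c\Gamma$ is admissible for both families, taking expectations gives
\begin{equation}\label{step1}
\|(\cF-e^{\cA_\tau})g\|_\infty\ll\cN(g)\,pI.
\end{equation}

\emph{Step 2.} Let $\gamma=\sum_{s>\tau}\gamma_s$ and $\cA'=\cA_\tau+\gamma\partial-\sum_{s>\tau}n_s[W_s]$. Then $e^{\cA'}-e^{\cA_\tau}$ is the product of $E_\gamma-\prod_{s>\tau}e^{n_s[W_s]}$ and a law divisible by $H^3$. By \eqref{blocks},
$$1-|\E e^{it\gamma}|^2\le2\sum_{s>\tau}\int(1-\cos ty)\,d\Lambda_s\ll p\,\psi_H(t).$$
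Thus $cp^{-1}\cL(\widetilde\gamma)$ is admissible for $(H_k)$, and
$$\E\|(E_\gamma-\cL(\gamma))H\|_\tau\le\E\|\Delta_{\widetilde\gamma}H\|_\tau\ll\sqrt{pI}.$$
The measure $c\Pi$ is admissible as well, so $\int\|\Delta_yH\|_\tau^2\,d\Pi\ll I$. By \eqref{acc},
$$\Big\|\Big(\cL(\gamma)-\prod_{s>\tau}e^{n_s[W_s]}\Big)H^2\Big\|_\tau\le\sum_{s>\tau}\int\|\Delta_yH\|_\tau^2\,d\Lambda_s\ll pI.$$
The remaining factor $H$ acts on $g$. Hence $\E\|(e^{\cA'}-e^{\cA_\tau})g\|_\infty\ll\cN(g)(pI+\sqrt{pI})$.

\emph{Step 3.} We have $G-e^{\cA'}=(\cA-\cA')\int_0^1e^{x\cA+(1-x)\cA'}dx$, and each law under the integral is divisible by $H^3$. So it suffices to estimate $\E\|(\cA-\cA')H\|_\tau$, where
\begin{equation}\label{diff}
\cA-\cA'=\sum_{s>\tau}[\Theta_s-(\ell_s-n_s)W_s]+\sum_{s\le\tau}\big([\Theta_s]-\xi_s\partial\big).
\end{equation}
Let $h_s$ be the density of $\Theta_s-(\ell_s-n_s)W_s$ with respect to $\Pi_s$. By \eqref{blocks} and \eqref{xi}, $\E\int h_s^2\,d\Pi_s\ll p(s)\min\{1,\pi_s\}$. By the Cauchy--Schwarz inequality, the first sum contributes $\ll\sqrt{\chi I}$.

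The second sum equals
$$\sum_{l\ge2}\frac{\partial^l}{l!}\sum_{s\le\tau}c_{s,l}\,s^{l-1}\xi_s,$$
with non-random $|c_{s,l}|\ll2^l$. Put $B^2=\sum_{s\le\tau}\pi_ss^2$. For $s\le\tau$ we have $\ell_s\ll p\tau^2\pi_s/s^2$. Therefore, by \eqref{xi},
$$\sum_{s\le\tau}s^2\operatorname{Var}\xi_s\ll p\tau^2B^2,\qquad
\sum_{s\le\tau}s|\E\xi_s|\ll\sum_s\min\Big\{s^2,\frac{p\tau^2B^2}{s^2}\Big\}\ll\sqrt p\,\tau B.$$
By independence, the inner sum has expected modulus $\ll2^l\tau^{l-1}\sqrt p\,B$. So the second sum in \eqref{diff} contributes $\ll\sqrt p\,B\|\partial H\|_\tau$. By \eqref{der}, this is $\ll\sqrt{pI}$. We have proved \eqref{fine}.

\emph{Step 4.} For an admissible $\Omega$, \eqref{psiP} gives
$$\int\min\{1,y^2/\tau^2\}\,d\Omega\ll\tau\int_0^{1/\tau}\psi_P(t)\,dt\ll m.$$
Hence $I\ll m$. Also $\chi\ll pm$ by \eqref{blocks}. In Case A we have $\zeta\asymp\delta$, so \eqref{crude} follows from \eqref{fine}.

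In Case B we use the bound $\sum_s\ell_s\min\{1,s/\tau\}^4\ll pm$, which follows from \eqref{blocks}. If $n_s\ge1$ for some $s>\tau$, then $pm\gg1$ and \eqref{crude} is trivial. Otherwise $\cA'=\cA_\tau$. By \eqref{w} and \eqref{xi}, the term with index $s$ in \eqref{diff} has norm $\ll\ell_s\min\{1,s/\tau\}^4$. Together with \eqref{step1}, this gives $\|(\cF-G)g\|_\infty\ll\cN(g)\,pm$, which implies \eqref{crude}.
\end{proof}

The next lemma is the main smoothness estimate.

\begin{lemma}\label{smooth}
Let $p(\tau)\le c_0$ and $K\ge2$. Suppose that $q_\sigma(\tau)\ll K\sigma^{-5}q(\tau)$ for all $0<\sigma\le1$. Then $I(\tau)\ll K^{1/4}$.
\end{lemma}

\begin{proof}
By scaling, let $\tau=1$. Fix $P$ and an admissible $\Omega$, and put
$$U(\sigma)=\int_\R e^{-\sigma(\psi_P(t)+t^2)}\,dt.$$
By \eqref{qmon} and \eqref{psiP}, for all $\sigma$ below a small constant,
\begin{equation}\label{U}
q(1)\ll U(\sigma)\ll K\sigma^{-6}q(1).
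\end{equation}
Take independent uniform marks $T_k$. Let $V_x$ be the product of $\prod_{T_k\le x}P_k$ and the centered Gaussian law of variance $x$. Let $\mu_x$ be its density, and put
$$S(x)=\E\int\|\Delta_yV_x\|_\tau^2\,\Omega\{dy\}\le4\,\Omega\{\R\}.$$
For $x\le1/2$, independence gives $e^{-2x(\psi_P+t^2)}\le\E|\widehat V_x|^2\le e^{-x(\psi_P+t^2)}$. Use Plancherel's identity, the bound $\|\mu_x\|_\infty\le\int|\widehat V_x|$ and Minkowski's inequality. They yield
\begin{gather}
U(2x)\ll\E\int\mu_x^2\le U(x),\qquad\E\int\mu_x^3\le\E\|\mu_x\|_\infty^2\le U(x/2)^2,\label{mom}\\
\E\int\|\Delta_y\mu_x\|_{L^2}^2\,\Omega\{dy\}\ll U(x/2)/x.\label{energy}
\end{gather}

We claim that, for $x,\sigma\le1/4$,
\begin{equation}\label{rec}
S(x+\sigma)\le\big(1-c\,\theta(\sigma)^2\big)S(x)+C/\sigma,\qquad\theta(\sigma)=U(4\sigma)/U(\sigma/2).
\end{equation}
Write $V_{x+\sigma}=V_xV'$. Here $V'$ is built from the marks in $(x,x+\sigma]$, and its density $\mu$ has the same distribution as $\mu_\sigma$. Put $L=U(\sigma/2)$ and $\phi(z)=z^2/(z+L)$. On $[0,\infty)$ the function $\phi$ is convex, $0\le\phi(z)\le z$, and $\sqrt\phi$ has Lipschitz constant $L^{-1/2}$. With $w=\int\phi(\mu)$, it follows that
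$$\|\Delta_y\phi(\mu)\|_{L^1}\le2\sqrt{w/L}\,\|\Delta_y\mu\|_{L^2}.$$
Split $\mu$ into $\phi(\mu)$ and a non-negative remainder of mass $1-w$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{split}
\|\Delta_yV_{x+\sigma}\|_\tau^2\le(1-w)\|\Delta_yV_x\|_\tau^2+4L^{-1}\|\Delta_y\mu\|_{L^2}^2.
\end{equation}
Given the set $\{k:T_k\le x\}$, each index enters $V'$ independently with probability at most $2\sigma$. By convexity, further convolutions can only decrease $\int\phi(\mu)$. So the conditional expectation of $w$ is at least
$$\E\int\phi(\mu_{2\sigma})\ge\frac{(\E\int\mu_{2\sigma}^2)^2}{\E\int\mu_{2\sigma}^3+L\,\E\int\mu_{2\sigma}^2}\gg\theta(\sigma)^2,$$
by \eqref{mom}. Now \eqref{split} and \eqref{energy} give \eqref{rec}.

Let $R$ be an integer with $R\ge R_0=\lceil C\sqrt{\log K}\,\rceil$, where $C$ is large. The product of $\theta(8^{-i})$ over $R<i\le2R$ telescopes, and it is $\gg K^{-1}8^{-12R}$ by \eqref{U}. So for some such $i$ we have $\theta(8^{-i})\gg K^{-1/R}$, and then $c\,\theta(8^{-i})^2\ge2^{-R}$ in \eqref{rec}. Going from $x=2^{-R}$ to $x=2^{1-R}$ takes at least $4^R$ steps of length $8^{-i}$. Hence
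$$S(2^{1-R})\le e^{-2^R}S(2^{-R})+C\cdot128^R.$$
Since $S$ is bounded, iteration over $R\ge R_0$ gives $S(2^{1-R_0})\ll128^{R_0}\ll K^{1/4}$. The Gaussian factor can be removed, because its inverse $e^{-x\partial^2/2}$ has norm at most $e^{x/2}$. As $2^{1-R_0}\le1/6$, the lemma follows.
\end{proof}

To sum over scales without a logarithmic loss, we need two further bounds. For integers $i\ge0$ and for $\tau>0$, put
$$\tau_i=\inf\{\tau>0:m(\tau)\le2^i\},\qquad Q_i=\frac{2^{-i/2}}N,\qquad
\eta(\tau)=\tau\int_{1/(4\tau)}^{1/\tau}e^{-\sigma_0\psi(t)}\,dt.$$
If $\tau_i>0$, then $m(\tau_i)=2^i$. Call an index $l\ge1$ \emph{long} if $\tau_{l+2}<2^{-l/4}\tau_l$.

\begin{lemma}\label{mult}
Let $\tau_i>0$.

\textup{(i)} If $\tau\le\tau_i/N$, then
$$\eta(\tau)\ll\big(e^{-c2^i}+Q_i\big)\exp\Big(-c\sum_{\tau<s\le\tau_i}\min\{1,\pi_s\}\Big).$$

\textup{(ii)} If $l\le i-3$ is long, then $q(\tau_i/N)\ll2^{-l/4}\big(e^{-c2^i}+Q_i\big)$.
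\end{lemma}

\begin{proof}
(i) Since $\nu_k\le2\cL(\widetilde Y_k)$, we have $\psi\ge\psi/2+\sum_s\psi_s/4$. For $\tau<s\le N\tau$, \eqref{psis} gives $\psi_s\gg\pi_s$ on the whole range of integration in $\eta(\tau)$. This accounts for these $s$.

For $N\tau<s\le\tau_i$, take any interval of length $N/s$, and let $t_0$ minimize $\psi_s$ on it. As $\sqrt{\psi_s}$ is even and subadditive, $4\psi_s(t)\ge\psi_s(t-t_0)$ there. By \eqref{psis}, $\psi_s\gg\pi_s$ on the first or the last quarter of the interval. Thus, for every $h\ge0$,
$$\langle h\,e^{-\sigma_0\psi_s/4}\rangle_{N/s}\le e^{-c\min\{1,\pi_s\}}\langle h\rangle_{N/(4s)}.$$
This also holds when $\pi_s=0$. The dyadic $s$ in this range form two progressions of ratio $4$. Choose one that carries at least half of the sum of $\min\{1,\pi_s\}$. Iterate along it in decreasing order of $s$, starting from $h=e^{-\sigma_0\psi/2}$. The initial mean is $\ll e^{-c2^i}+Q_i$ by \eqref{qmon} and Lemma \ref{conc}. At the end use $\langle\cdot\rangle_{1/\tau}\le2\langle\cdot\rangle_{N/s}$. If the range is empty, \eqref{qmon} and Lemma \ref{conc} apply directly.

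(ii) Let $r=\tau_{l+2}$ and $B=r\sqrt{m(r)}\le2^{1+l/4}\tau_l$. Then $m^r(\tau_i)\ge2^{i-1}$ and $\psi^r(t)\le B^2t^2$. Since $B\ge\tau_i$, we can divide $[0,N/\tau_i]$ into equal intervals of length between $1/(2B)$ and $1/B$. For $t,t'$ in one of them, subadditivity gives $\psi^r(t)\ge\psi^r(t')/2-1$. Use $\psi\ge(\psi+\psi^r)/2$, and apply \eqref{qmon} on each interval. We obtain
$$q(\tau_i/N)\ll q_{\sigma_0/2}(B)\,q^r_{\sigma_0/4}(\tau_i/N).$$
By \eqref{qmon} and Lemma \ref{conc} with $T=1$, the first factor is $\ll(1+B/\tau_l)2^{-l/2}\ll2^{-l/4}$. Lemma \ref{conc} with $T=N$ bounds the second.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
Fix a real Schwartz function $\vartheta$ whose Fourier transform equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. The functions $g_\tau(x)=\int_{x/\tau}^\infty\vartheta$ belong to $B_\tau$. As $\tau\to0$, they converge boundedly, for $x\ne0$, to the indicator of $(-\infty,0]$. By Fatou's lemma, it suffices to prove that
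\begin{equation}\label{last}
\E\|(\cF-G)g_h\|_\infty\ll\zeta
\end{equation}
uniformly in dyadic $h$. Indeed, then $\E\rho(\cF,G)\ll\zeta$, and some outcome gives \eqref{goal}.

A \emph{run} is a finite set $\cT$ of consecutive dyadic numbers. Put $g_\cT=\sum_{\tau\in\cT}(g_\tau-g_{2\tau})$, which belongs to $B_{\min\cT}$. For any law $P$, we have $\|P(g_\tau-\mathbf 1_{(-\infty,0]})\|_\infty\ll Q(P,\tau)$. So \eqref{ess} and \eqref{sig} give
\begin{equation}\label{run1}
\cN(g_\cT)\ll q(\max\cT).
\end{equation}
Moreover, if $\eta\ll\varepsilon$ on $\cT$ and $q(\max\cT)\ll K\varepsilon$ with $K\ge2$, then
\begin{equation}\label{run2}
\cN(g_\cT)\ll\varepsilon\log K.
\end{equation}
To see this, note that Fourier inversion gives $\cN(g_\tau-g_{2\tau})\ll\eta(\tau)$. Use this for the $\lceil\log_2K\rceil$ largest elements of $\cT$. If $\tau'$ is the next element, then
$$q(\tau')\le K^{-1}q(\max\cT)+\sum_{\tau\in\cT,\ \tau\ge\tau'}(\tau'/\tau)\,\eta(\tau)\ll\varepsilon,$$
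and \eqref{run1} handles the rest.

Let $\tau^*$ be the smallest dyadic number with $\tau^*\ge\max\{h,\tau_1\}$. Then
$$g_h=g_{\tau^*}+\sum_{h\le\tau<\tau^*}(g_\tau-g_{2\tau}).$$
Since $m(\tau^*)\le2$, the first term contributes $\ll\zeta$ to \eqref{last}, by \eqref{crude}. Let $j_*$ be the largest integer with $\delta^2(1+2^{j_*})\le c_0$, so that $2^{j_*}\asymp\delta^{-2}$. For $1\le j<j_*$, let \emph{level} $j$ consist of the dyadic $\tau\ge h$ with $\tau_{j+1}\le\tau<\tau_j$. On this level $2^j<m(\tau)\le2^{j+1}$ and $p(\tau)\le c_0$. We divide the scales in the sum into three classes.

\emph{1. Scales $\tau<\tau_{j_*}$.} Those with $\tau\ge\tau_{j_*-1}/N$ satisfy $m^{N\tau}(\tau)\ge2^{j_*-1}$. Hence $\eta(\tau)\le e^{-c/\delta^2}$ by \eqref{point}. Since $q\le1$, their run has $\cN\ll\delta^2$ by \eqref{run2}. The run of smaller scales has $\cN\ll\zeta$, by \eqref{run1} and Lemma \ref{conc}. It remains to use $\|(\cF-G)g\|_\infty\le\cN(g)$.

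\emph{2. Scales of a level $j$ such that $j$ is not long or $\tau\ge\tau_{j-1}/N$.} If $\tau\ge\tau_{j-1}/N$, then $m^{N\tau}(\tau)\ge2^{j-1}$. If $j$ is not long, then
$$2^{j+2}=m(\tau_{j+2})\le m(\tau)+(\tau/\tau_{j+2})^2m^\tau(\tau)\le2^{j+1}+2^{j/2}m^\tau(\tau).$$
In either case $\eta(\tau)\le\exp(-c2^{j/2})$ by \eqref{point}. These scales form one run in each level. By \eqref{run2} and \eqref{crude}, their total contribution is
$$\ll\zeta\sum_j2^{5j/2}\exp(-c2^{j/2})\ll\zeta.$$

\emph{3. Scales of a long level $j$ with $\tau<\tau_{j-1}/N$.} For these, \eqref{qmon} and Lemma \ref{conc} give
\begin{equation}\label{qs}
q_\sigma(\tau)\ll e^{-c\sigma2^j}+\sigma^{-1/2}Q_j.
\end{equation}
In Case B, first consider the levels with $2^j\le n^{1/4}$. Step 4 of the proof of Lemma \ref{scale} gives $\|(\cF-G)g\|_\infty\ll\cN(g)\,pm$ in both of its alternatives. By \eqref{run1} and \eqref{qs}, these levels contribute
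$$\ll\sum_{2^j\le n^{1/4}}\frac{4^j}n\big(e^{-c2^j}+Q_j\big)\ll\frac1n+\frac{n^{3/8}}{nN}\ll\zeta.$$

For all other levels, in either case, $N\le2^{4j}$. Therefore
\begin{equation}\label{poly}
e^{-c\sigma2^j}\ll(\sigma2^j)^{-5}\le\sigma^{-5}Q_j,
\end{equation}
and \eqref{qs} becomes $q_\sigma(\tau)\ll\sigma^{-5}Q_j$ for $\sigma\le1$. Let $\eta^*(\tau)$ be the maximum of $\eta(\tau')$ over dyadic $\tau'\in[h,\tau]$. This function is monotone, and $\eta^*(\tau)\ll q(\tau)\ll Q_j$. We can thus split the scales of level $j$ in this class into runs $\cT_{j,K}$, $K=2,4,8,\dots$, with $\eta^*\asymp Q_j/K$ on $\cT_{j,K}$. By \eqref{run2},
$$\cN(g_{\cT_{j,K}})\ll Q_jK^{-1}\log K.$$

Let $\tau=\min\cT_{j,K}$. As $q(\tau)\gg Q_j/K$, Lemma \ref{smooth} gives $I(\tau)\ll K^{1/4}$. Next apply Lemma \ref{mult}(i) at a scale $\tau'\le\tau$ where $\eta^*(\tau)$ is attained, and use \eqref{poly} with $\sigma=2^{i-j}$. This gives
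$$\sum_{\tau<s\le\tau_i}\min\{1,\pi_s\}\ll\log K+j-i,\qquad0\le i<j.$$
Also $\sum_{s>\tau_0}\pi_s\ll1$ by \eqref{blocks}. Consequently
$$\chi(\tau)\ll\delta^2\sum_{i<j}2^i(\log K+j-i)\ll\delta^22^j\log K.$$
Since $p(\tau)\le\sqrt{p(\tau)}\ll\delta2^{j/2}$, inequality \eqref{fine} yields
\begin{equation}\label{piece}
\E\|(\cF-G)g_{\cT_{j,K}}\|_\infty\ll Q_j\,\frac{\log K}K\,\delta2^{j/2}K^{1/4}\ll\frac\delta N\,K^{-1/2}.
\end{equation}

List the long indices as $j_1<j_2<\cdots$. For $j=j_k$ with $k\ge5$, apply Lemma \ref{mult}(ii) with $i=j-1$ and $l=j_{k-4}\ge k-4$. It gives $q(\tau)\ll2^{-k/4}Q_j$. So $\cT_{j_k,K}$ is empty unless $K\gg2^{k/4}$, and the same is trivially true for $k\le4$. The sum of \eqref{piece} over $k$ and $K$ is therefore $\ll\delta/N$. This proves \eqref{last} and both theorems.
\end{proof}

Corollary \ref{c2} follows at once from Theorems \ref{t1} and \ref{t3}.

\end{document}
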